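# MAXIMUM-ENTROPY BASIS FUNCTIONS OF ARBITRARY ORDER VIA THE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct non-negative, compactly supported maximum-entropy basis functions, one for each node, whose span contains all polynomials of a prescribed degree $k$. The domain is any Lipschitz polyhedron in $\mathbb R^d$, convex or not. The nodes must have fill distance at most $h$ in the interior and on each face, and need not be separated. The coefficient of a polynomial $q$ at a node is taken to be $q-\sigma^2A:\nabla^2q$, where $A$ is a matrix field that is adapted to the faces and does not depend on $k$. For suitable priors that vanish linearly at the faces, and for small $h$, we prove that the constraints are feasible throughout the domain once $\sigma$ and the support radius are large enough multiples of $h$. Each basis function vanishes on every face that does not contain its node. The gradients are $O(1/h)$ up to the boundary, and the approximation order is $k+1$. A blend of two such constructions has the same properties on domains with real-analytic boundary. The constants are obtained by compactness and are not explicit.

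**Key words.** maximum entropy, convex approximation, meshfree methods, polynomial reproduction, maximum principle, essential boundary conditions

**AMS subject classifications.** 65N30, 41A25, 41A63, 90C25, 35B50

## 1. Background and formulation.

Let $x^1,\dots,x^n$ be distinct nodes in a compact domain $D\subset\mathbb R^d$. A meshfree method attaches a function $p_i$ to each node and approximates $u:D\to\mathbb R$ by
$$u^h(x)=\sum_{i=1}^np_i(x)u_i.\tag{1.1}$$
The scheme is called convex if
$$p_i(x)\ge0,\qquad\sum_ip_i(x)=1,\qquad\sum_ip_i(x)x^i=x.\tag{1.2}$$
When $D$ is the convex hull of the nodes, (1.2) forces the functions of interior nodes to vanish on $\operatorname{bdry}D$. This *weak Kronecker-delta property* allows Dirichlet conditions to be imposed as in finite elements.

Maximum-entropy schemes [1, 19] select a solution of (1.2) by convex optimization. Sukumar and Wets [20] treated the selection by relative entropy with continuous priors. They established continuity under a well-posedness assumption, and suggested that the freedom in the prior would lead to a larger class of schemes. For Gaussian priors, Bompadre, Schmidt and Ortiz [4] proved first-order convergence in $W^{1,s}_{\rm loc}$, together with approximation results near a polyhedral boundary.

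The main limitation of these schemes is their order. The identity $\sum_ip_i(x)q(x^i)=q(x)$ cannot hold for all quadratics with $p_i\ge0$, because $q(y)=|y-x|^2$ would force $x$ to be a node [1]. Cyron, Arroyo and Ortiz [6] and Rosolen, Millán and Arroyo [15] reached degree two by relaxing the quadratic constraint; see also [8]. Arbitrary degree was reached in [3] by giving up non-negativity. These developments are reviewed in [9]. Non-negative functions of high order can also be built by partition-of-unity enrichment [2] or from Delaunay configurations [14], but they are then no longer indexed by the nodes. We know of no general feasibility theorem for the relaxed constraints on unstructured nodes in a polytope, even for degree two.

In this paper, we show that a second-order relaxation of the kind used in [15] suffices for *every* degree, provided that it is adapted to the corners. The result holds on Lipschitz polyhedra, for fine node sets that fill every face and for sufficiently wide priors that vanish linearly at the faces (Theorem 2.8). It gives uniform gradient bounds, the weak Kronecker-delta property without convexity of $D$, and optimal error estimates up to the boundary (Corollary 2.9). Analytic boundaries are treated in Section 3. In Section 4, we show that the adaptation to the corners cannot be omitted.

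### 1.1. Reproducing conditions with offsets.

Except in Section 3, $D$ is the closure of a bounded Lipschitz domain whose boundary is the union of a finite complex of convex polytopes. The *faces* are the closed cells of this complex, of all dimensions, and $D$ itself. A non-empty intersection of faces is a face. We write $F^\circ$ for the interior of $F$ relative to its affine hull $\operatorname{aff}F$, and $\partial F=F\setminus F^\circ$. Each $y\in D$ lies in $F^\circ$ for exactly one face $F=F(y)$, which is the smallest face containing $y$.

An *offset* on $F$ is a Lipschitz field $A_F(y)$, $y\in F$, of symmetric positive semidefinite matrices whose range is exactly the linear space parallel to $F$. Given offsets on all faces and a length $\sigma>0$, put
$$\Lambda_yq=q(y)-\sigma^2A_{F(y)}(y):\nabla^2q(y),\qquad\Lambda_i=\Lambda_{x^i}.\tag{1.3}$$
If $y\in F$, then $\Lambda_yq$ depends only on the restriction of $q$ to $\operatorname{aff}F$. At a vertex, $\Lambda_yq=q(y)$.

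Let $\Pi_k$ be the polynomials of degree at most $k$, where $k\ge1$. Our reproducing conditions are
$$\sum_{i=1}^np_i(x)\,\Lambda_iq=q(x)\qquad\forall\,q\in\Pi_k.\tag{1.4}$$
For $k=1$ these are the equations in (1.2), and for $k=2$ they have the form used in [15].

The reason to expect non-negative solutions for all $k$ is that $I-\sigma^2\Delta$ has a positive, exponentially decaying fundamental solution $G$ on $\mathbb R^d$. Every polynomial therefore satisfies
$$q(x)=\int G(x-y)\,(q-\sigma^2\Delta q)(y)\,dy.$$
We need a local, discrete version of this identity that remains uniform as $x$ approaches a face of any dimension.

### 1.2. Variational formulation.

Given priors $m_i(x)\ge0$, define $p(x)$ as the solution of
$$\min_{p\in\kappa(x)}\ \sum_{i=1}^np_i\ln\frac{p_i}{m_i(x)},\qquad\kappa(x)=\Big\{p\in\mathbb R^n_+\ \Big|\ \sum_ip_i\Lambda_iq=q(x)\ \ \forall q\in\Pi_k\Big\}.\tag{1.5}$$
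A term is $0$ if $p_i=0$, and is $\infty$ if $p_i>0=m_i(x)$. The Lagrange multiplier is a polynomial $\lambda\in\Pi_k$, and the solution will have the form
$$p_i(x)=m_i(x)\exp(\Lambda_i\lambda).\tag{1.6}$$
Here $\lambda$ minimizes the smooth convex function $\sum_im_i(x)\exp(\Lambda_i\lambda)-\lambda(x)$. The computation is thus of the same kind as for $k=1$, with $\dim\Pi_k$ unknowns.

## 2. Feasibility and regularity of the basis functions.

We first state the assumptions on the nodes, the offsets and the priors. Throughout, $B(x,r)$ is a closed ball, $a^\pm=\max\{\pm a,0\}$, and a supremum over the empty set is zero.

**Assumption 2.1** (nodes). *For every face $F$ and every $y\in F^\circ$, some node in $F^\circ$ is within distance $h$ of $y$.*

**Assumption 2.2** (wide corners). *Let $F$ be a face of dimension $f\ge1$, and let $z\in\partial F$. There are vectors $e_1,\dots,e_f$ with $A_F(z)=\sum_le_le_l^T$, and numbers $0<a<f^{-1/2}$ and $r>0$, such that the truncated cone*
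$$\Gamma=\Big\{\sum_l\xi_le_l\ \Big|\ \xi_1\ge a|\xi|,\ 0<|\xi|\le r\Big\}$$
*satisfies $y+\Gamma\subset F^\circ$ for all $y\in F\cap B(z,r)$.*

For a polygon, this says that every angle exceeds a right angle in the coordinates that turn the offset into the identity. Lemma 2.1 shows that such offsets always exist.

To describe the priors, define
$$\omega(x,y)=\min\big(\{1\}\cup\{\operatorname{dist}(x,F)/\sigma\mid F\text{ a face},\ y\notin F\}\big).\tag{2.1}$$
This function is $1/\sigma$-Lipschitz in $x$, and it depends on $y$ only through $F(y)$. Next, partition $\mathbb R^d$ by a grid of half-open cubes of side $h$. Two nodes belong to the same *group* if they lie in the same cube and in the same $F^\circ$. Let $\mu_i$ be the reciprocal of the number of nodes in the group of $x^i$. These weights compensate for clustering.

**Assumption 2.3** (priors, with constants $R,K\ge1$). *Each $m_i:D\to\mathbb R_+$ is Lipschitz with constant $K\mu_i/\sigma$ and vanishes outside $B(x^i,KR\sigma)$. Moreover,*
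$$m_i(x)\le K\mu_i\,\omega(x,x^i)\ \text{ on }D,\qquad m_i(x)\ge K^{-1}\mu_i\,\omega(x,x^i)\ \text{ on }D\cap B(x^i,R\sigma).$$

An example with $K=4$ is
$$m_i(x)=\mu_i\,\omega(x,x^i)\,\phi\big(|x-x^i|/(2R\sigma)\big),$$
where $\phi(r)=1-6r^2+8r^3-3r^4$ for $r\le1$, and $\phi(r)=0$ otherwise. To obtain priors that are $C^\infty$ in $\operatorname{int}D$, take a smooth bump for $\phi$ and replace $\omega$ by $(1+\sum_{F\not\ni x^i}\sigma/d_F)^{-1}$, where $d_F$ is a regularized distance to $F$ [17, Chapter VI]. Priors that encode boundary geometry were used for linear precision in [11, 13].

**Lemma 2.1** (existence of offsets). *Every $D$ admits offsets that satisfy Assumption 2.2. If $F$ is a convex face of dimension $f\ge1$ that contains $B(c,\rho)\cap\operatorname{aff}F$, with $c\in F$ and $\rho>0$, one can take*
$$A_F(y)=P_F+(f-1)\rho^{-2}(y-c)(y-c)^T,\tag{2.2}$$
*where $P_F$ is the orthogonal projector onto the space parallel to $F$.*

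*Proof.* We first find $\rho>0$ and a Lipschitz vector field $v$ on $F$, parallel to $F$, with the following property. For each $z\in\partial F$ there is $\delta>0$ such that
$$y+\tau(v(z)+w)\in F^\circ\tag{2.3}$$
whenever $y\in F\cap B(z,\delta)$, $0<\tau\le\delta$, and $w$ is parallel to $F$ with $|w|<\rho$.

For convex $F$, take $v(y)=c-y$. Since $c+w\in F^\circ$, each inequality defining $F$ that is active at $z$ becomes strict along $v(z)+w$. The other inequalities remain strict for small $\delta$.

The only face that can be non-convex is $D$. In each of finitely many Lipschitz charts, the inward axis $v_\alpha$ has property (2.3), with a common $\rho$. Take $v=\sum\chi_\alpha v_\alpha$, where $\{\chi_\alpha\}$ is a smooth partition of unity near the boundary, subordinate to the charts. Then (2.3) follows by taking the steps $\tau\chi_\alpha(z)(v_\alpha+w)$ one after another.

Now put $A_F=P_F+(f-1)\rho^{-2}vv^T$. For $z\in\partial F$, let
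$$e_1=\gamma v(z),\qquad\gamma=\big(|v(z)|^{-2}+(f-1)\rho^{-2}\big)^{1/2},$$
and let $e_2,\dots,e_f$ be orthonormal, parallel to $F$ and orthogonal to $v(z)$. Then $A_F(z)=\sum e_le_l^T$. If $\xi_1\ge a|\xi|>0$, we have $\sum\xi_le_l=\gamma\xi_1(v(z)+w)$ with $|w|\le\gamma^{-1}\sqrt{a^{-2}-1}$. Since $\gamma>\sqrt{f-1}/\rho$, this bound is less than $\rho$ for some $a<f^{-1/2}$. Now apply (2.3). □

From here on, we fix $k$ and offsets satisfying Assumption 2.2, and we take $\sigma\le1$ to be small. Up to and including Proposition 2.5, the positive constants $c,C$ and the smallness of $\sigma$ depend only on $D$, the offsets and $k$.

A point $x$ can be close to several faces, at very different distances. The next lemma orders these scales.

**Lemma 2.2** (the flag of a point). *There is $C_0\ge1$ with the following property. For small $\sigma$, each $x\in D$ determines faces $F(x)=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_J$ and numbers $0<w_0<\dots<w_J=1$ such that, with $F_{J+1}=\emptyset$,*
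$$\omega(x,\cdot)=w_j\ \text{ on }F_j\setminus F_{j+1},\qquad\omega(x,\cdot)=0\ \text{ on }D\setminus F_0,$$
*and $\operatorname{dist}(x,F_{j+1})\le C_0w_j\sigma$ for $j<J$.*

*Proof.* For $0\le\tau<1$, the set $G_\tau=\{y\in D\mid\omega(x,y)>\tau\}$ is the intersection of all faces within distance $\tau\sigma$ of $x$. If a family of faces has empty intersection, the largest of their distances from a point is bounded below, by compactness. Hence $G_\tau$ is non-empty for small $\sigma$, and so it is a face. Hoffman's error bound [10], applied to each of the finitely many intersecting families of boundary cells, gives $\operatorname{dist}(x,G_\tau)\le C_0\tau\sigma$.

Let the $w_j$ be the positive values of $\omega(x,\cdot)$. The largest is $1$, because no $G_\tau$ is empty. Take $F_0=G_0$ and $F_{j+1}=G_{w_j}$ for $j<J$. □

For $q\in\Pi_k$, define
$$\|q\|_{F,x}=\max\{|q(y)|\mid y\in\operatorname{aff}F\cap B(x,(C_0+1)\sigma)\},\qquad N_x(q)=\max_jw_j\|q\|_{F_j,x}.$$
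We repeatedly use the equivalence of norms on polynomials, in the following form. If $\operatorname{dist}(x,F)\le C_0\sigma$ and $L\ge1$, then on $\operatorname{aff}F\cap B(x,L\sigma)$ the derivatives of $q$ of order $l\ge0$ along $F$ are bounded by $CL^k\sigma^{-l}\|q\|_{F,x}$.

If $x$ is not a vertex, put $t(x)=\min\{1,\operatorname{dist}(x,\partial F_0)/\sigma\}$. Then
$$t(x)\le C_0w_0.\tag{2.4}$$
Indeed, either $J=0$ and $w_0=1$, or $\emptyset\ne F_1\subset\partial F_0$.

The analytic input is a quantitative maximum principle for polynomials. Part (b) below is a boundary-point lemma at a corner, in the spirit of Serrin's lemma [16].

**Lemma 2.3** (maximum principle for polynomials). *Fix a norm on the polynomials of degree at most $k$ on $\mathbb R^f$. For compact $S\subset\mathbb R^f$, let $\varepsilon_S(q)=\max_S\max\{q^-,(q-\Delta q)^-\}$. The following hold, with constants that depend on $S$.*

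(a) *If $S$ is a ball centered at $0$, then $q(0)\ge c\|q\|-C\varepsilon_S(q)$.*

(b) *If $S=\{\xi\mid\xi_1\ge a|\xi|,\ |\xi|\le1\}$ with $0<a<f^{-1/2}$, there are $b\ge1$ and $0<s_0\le1/(2b)$ such that*
$$q(s,0,\dots,0)\ge(1-bs)\,q(0)+s\big(c\|q\|-C\varepsilon_S(q)\big)\qquad(0\le s\le s_0).$$

*Proof.* The set $Z=\{q\mid\|q\|=1,\ \varepsilon_S(q)=0\}$ is compact. If a linear functional $\mathcal L$ is positive on $Z$, then
$$\mathcal L(q)\ge c\|q\|-C\varepsilon_S(q)\quad\text{for all }q.\tag{2.5}$$
To see this, note that the open sets $\{\mathcal L+\nu\varepsilon_S>1/\nu\}$ increase with $\nu\in\mathbb N$ and cover the unit sphere, and use homogeneity.

Each $q\in Z$ satisfies $q\ge0$ and $q-\Delta q\ge0$ on $S$. By the strong maximum principle [7, Theorem 3.5], $q>0$ in $\operatorname{int}S$. Together with (2.5), this proves (a).

For (b), we claim that $q\in Z$ and $q(0)=0$ imply $\partial_1q(0)>0$. Suppose not. The linear form $\xi\mapsto\nabla q(0)\cdot\xi$ is non-negative on the cone and vanishes on its axis, so $\nabla q(0)=0$. Choose $a<a'<f^{-1/2}$ and let
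$$g(\xi)=\xi_1^2-a'^2|\xi|^2,\qquad S'=\{\xi\mid\xi_1\ge a'|\xi|,\ |\xi|\le r\}.$$
Since $\Delta g=2-2fa'^2>0$, we have $g-\Delta g\le0$ on $S'$ for a small $r<1$. The function $g$ vanishes on the lateral boundary of $S'$, and $q$ is positive on its spherical cap. Hence $q\ge\eta g$ on the boundary of $S'$ for some $\eta>0$. By the weak maximum principle, the same holds on $S'$.

It follows that $\xi\cdot\nabla^2q(0)\xi\ge2\eta g(\xi)>0$ for every unit vector with $\xi_1=f^{-1/2}$. There is an orthonormal basis of such vectors: apply to the standard basis a rotation that takes $(1,\dots,1)$ to the positive first axis. Summing over this basis gives $\Delta q(0)>0=q(0)$, which contradicts $\varepsilon_S(q)=0$. The claim is proved.

The relatively open sets $\{q\in Z\mid\partial_1q(0)+bq(0)>0\}$ therefore cover $Z$, and they increase with $b$. So (2.5) holds for $\mathcal L(q)=\partial_1q(0)+bq(0)$ with some $b\ge1$. Finally,
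$$q(s,0,\dots,0)\ge q(0)+s\,\partial_1q(0)-Cs^2\|q\|,$$
and (b) follows for small $s_0$. □

**Lemma 2.4** (estimate on one face). *There are $c,C,R_1$ with the following property for small $\sigma$. Let $x\in D$ not be a vertex, and write $F=F(x)$, $t=t(x)$ and $B=B(x,R_1\sigma)$. There are $\alpha$ and $x'$ such that, for all $q\in\Pi_k$,*
$$q(x)\ge\alpha q(x')+t\big(c\|q\|_{F,x}-C\Theta(q)\big),\tag{2.6}$$
*where*
$$\Theta(q)=\sup_{y\in F^\circ\cap B}(\Lambda_yq)^-+\sup_{y\in\partial F\cap B}q(y)^-.$$
*Moreover, either $\alpha=0$ and $t\ge c$, or else $\frac12\le\alpha\le1$, $x'\in\partial F$ and $|x-x'|\le Ct\sigma$.*

*Proof. Step 1.* We first prove (2.6) with $\Theta$ replaced by
$$\Theta'(q)=\sup_{y\in F^\circ\cap B(x,R'\sigma)}\max\{q(y)^-,(\Lambda_yq)^-\},$$
for a suitable constant $R'$.

For $z\in\partial F$, take $e_l,a,r,\Gamma$ from Assumption 2.2, and take the set $S$ and the constants of Lemma 2.3(b) for this $a$. For any $x'\in F$, write $y=x'+\sigma\sum\xi_le_l$ and $\hat q(\xi)=q(y)$. If $\xi\in S$ and $y\in F^\circ$, then
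$$|(\hat q-\Delta\hat q)(\xi)-\Lambda_yq|\le C_z\,|A_F(y)-A_F(z)|\,\|\hat q\|.\tag{2.7}$$
Choose $r_z\le r/2$ so small that, for $|y-z|\le2r_z$, this error is absorbed by half of the term $c\|\hat q\|$ in Lemma 2.3(b). Cover $\partial F$ by finitely many balls $B(z,r_z/2)$. Only their centers are used below, so all constants are uniform.

Suppose that $t\le t_0$, where $t_0<1$ will be chosen shortly. For small $\sigma$, the point $x$ lies in one of the balls $B(z,r_z)$, and all the points used next lie in $B(z,2r_z)$. Let $\bar y\in\partial F$ satisfy $|x-\bar y|=t\sigma$. For a large constant $C_1$,
$$\bar y-(x-C_1t\sigma e_1)\in\Gamma.$$
Since $\bar y\notin F^\circ$, Assumption 2.2 gives $x-C_1t\sigma e_1\notin F$. Hence $x'=x-s\sigma e_1$ lies in $\partial F$ for some $s$ with $t/|e_1|\le s\le C_1t$.

Choose $t_0$ with $C_1t_0\le s_0$. By Assumption 2.2, every $\xi\in S\setminus\{0\}$ corresponds to a point $y\in F^\circ$. Lemma 2.3(b) and (2.7) now give the assertion with $\alpha=1-bs$. The point $\xi=0$ is covered by continuity.

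If $t>t_0$, use coordinates centered at $x$, built from a factorization $A_F(x)=\sum e_le_l^T$. These frames are uniformly bounded and non-degenerate, because $F$ is compact. Apply Lemma 2.3(a) on a fixed ball whose image lies in $B(x,t_0\sigma)$. The error from freezing $A_F$ is $O(\sigma)\|\hat q\|$ and is absorbed. This gives the assertion with $\alpha=0$.

*Step 2.* Let
$$\psi(y)=\exp\big(\gamma\sqrt{1+|y-x|^2/\sigma^2}\big).$$
The operator norm of $\sigma^2\nabla^2\psi$ is at most $(\gamma+\gamma^2)\psi$, so $\Lambda_y\psi\ge0$ for a small fixed $\gamma>0$. For $R_1>\max\{R',1\}$, consider
$$\varphi=q+\Theta(q)+CR_1^ke^{-\gamma R_1}\|q\|_{F,x}\,\psi.$$
If $C$ is large, independently of $R_1$, then $\varphi\ge0$ on the relative boundary of $F^\circ\cap\operatorname{int}B$. Inside that set, $\Lambda_y\varphi\ge0$. At a negative interior minimum we would have $\Lambda_y\varphi<0$, so $\varphi\ge0$ throughout. Consequently,
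$$\Theta'(q)\le\Theta(q)+C'R_1^ke^{-\gamma R_1}\|q\|_{F,x},$$
with $C'$ independent of $R_1$. For large $R_1$, the last term is absorbed in the inequality of Step 1. □

We now combine the faces. For $L>0$, set
$$E_x^L(q)=\sup_{y\in D\cap B(x,L\sigma)}\omega(x,y)\,(\Lambda_yq)^-.$$

**Proposition 2.5** (uniform positivity). *Under Assumption 2.2, there are $c,C,R_*$ such that, for small $\sigma$,*
$$q(x)\ge cN_x(q)-CE_x^{R_*}(q)\qquad\forall\,x\in D,\ q\in\Pi_k.\tag{2.8}$$

*Proof.* We use induction on $\dim F(x)$. At a vertex, (2.8) is the identity $q(x)=|q(x)|-2q(x)^-$.

Let $F=F(x)$ have positive dimension, and suppose that (2.8) holds with radius $L$ at all points of $\partial F$. Apply Lemma 2.4. Let $L'$ be a constant that exceeds $L+R_1$ and, if $\alpha>0$, also exceeds $L+|x-x'|/\sigma$.

For $y\in\partial F$, the function $\omega(y,\cdot)$ is at most $1$ and vanishes outside $F$. The induction hypothesis gives $q(y)^-\le CE_y^L(q)$, and therefore
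$$\Theta(q)\le C\sup_{y\in F\cap B(x,L'\sigma)}(\Lambda_yq)^-.$$
By (2.4), $t\le C_0\,\omega(x,\cdot)$ on $F$. Hence $t\,\Theta(q)\le CE_x^{L'}(q)$. If $\alpha=0$, then $t\ge c$ and $N_x(q)\le\|q\|_{F,x}$, so (2.6) gives (2.8).

Suppose that $\alpha\ge\frac12$, and let $|x-x'|\le C_2t\sigma$. Then
$$|\omega(x,\cdot)-\omega(x',\cdot)|\le C_2t.\tag{2.9}$$
Thus $\omega(x',\cdot)\le C\omega(x,\cdot)$ on $F$, and both functions vanish elsewhere. It follows that $E_{x'}^L(q)\le CE_x^{L'}(q)$. Inserting the induction hypothesis for $x'$ into (2.6), we obtain
$$q(x)\ge c\big(N_{x'}(q)+t\|q\|_{F,x}\big)-CE_x^{L'}(q).$$

It remains to bound each term $w_j\|q\|_{F_j,x}$ of $N_x(q)$. If $w_j\le2C_2t$, this term is at most $2C_2t\|q\|_{F,x}$. Otherwise, (2.9) gives $\omega(x',\cdot)\ge w_j/2$ on $F_j$. Then $F_j$ is contained in a face $F'$ of the flag of $x'$ whose weight is at least $w_j/2$, and
$$w_j\|q\|_{F_j,x}\le Cw_j\|q\|_{F',x'}\le CN_{x'}(q).\qquad\square$$

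We pass from the continuum to the nodes by setting $\sigma=Mh$. From now on, constants may also depend on $M$, $R$ and $K$. They never depend on $h$, on $x$, or on the particular nodes and priors. A node is *active* at $x$ if $m_i(x)>0$. All active nodes lie in $F_0$.

**Corollary 2.6** (nodal inequalities). *There are $M_0,R_0$, depending only on $D$, the offsets and $k$, with the following property. Under Assumptions 2.1–2.3 with $M\ge M_0$, $R\ge R_0$ and $\sigma$ small, all $x\in D$ and $q\in\Pi_k$ satisfy*
$$q(x)\ge cN_x(q)-C\sum_im_i(x)(\Lambda_iq)^-,\tag{2.10}$$
$$|\Lambda_iq|\le C\|q\|_{F_j,x}\ \text{ for active }x^i\in F_j,\qquad\sum_{x^i\notin F_{j+1}}m_i(x)\le Cw_j,\tag{2.11}$$
$$cN_x(q)\le\sum_im_i(x)|\Lambda_iq|\le CN_x(q).\tag{2.12}$$

*Proof.* Take $R_0=R_*+1$ and $M_0\ge1+\sqrt d$. Let $y\in B(x,R_*\sigma)$ belong to $F_j\setminus F_{j+1}$. By Assumption 2.1, an entire group of nodes in $F(y)^\circ$ lies within $(1+\sqrt d)h$ of $y$. Its weights $\mu_i$ add up to $1$, and its nodes satisfy $m_i(x)\ge K^{-1}\mu_iw_j$. Since $F(y)\subset F_j$ and the offsets are Lipschitz, these nodes also satisfy
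$$|\Lambda_yq-\Lambda_iq|\le C_3M^{-1}\|q\|_{F_j,x},\tag{2.13}$$
with $C_3$ independent of $M,R,K$. Averaging over the group and taking the supremum in $y$ gives
$$E_x^{R_*}(q)\le K\sum_im_i(x)(\Lambda_iq)^-+C_3M^{-1}N_x(q).$$
For large $M_0$, (2.10) follows from (2.8).

The first bound in (2.11) is an instance of norm equivalence. The second holds because only boundedly many groups meet $B(x,KR\sigma)$. Together they give the upper bound in (2.12). For the lower bound, add (2.10) for $q$ and for $-q$. □

The weights $w_j$ can be arbitrarily small, and the next lemma bounds multipliers independently of them. It plays the role that the bound on scaled projections [18] plays in weighted least squares.

**Lemma 2.7** (bounded multipliers). *In the setting of Corollary 2.6, let $x\in D$, $\zeta\in\Pi_k$ and $H\ge1$, and put $\theta_i=\Lambda_i\zeta$. Suppose that numbers $g_i$, indexed by the active nodes, satisfy*

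(a) *$\sum_im_i(x)g_i\Lambda_iq=0$ for all $q\in\Pi_k$;*

(b) *$|g_i|\le He^{|\theta_i|}$ for all $i$, and $g_i\operatorname{sign}\theta_i\ge1/H$ whenever $|\theta_i|\ge H$.*

*Then $\|\zeta\|_{F_0,x}\le C$, where $C$ also depends on $H$.*

*Proof.* We show that $\|\zeta\|_{F_j,x}\le C$ for $j=J,J-1,\dots,0$. Let $\pi_j$ be the orthogonal projection onto $\operatorname{aff}F_j$. Put $\tilde\zeta=\zeta\circ\pi_{j+1}$ if $j<J$, and $\tilde\zeta=0$ if $j=J$. By the preceding step, $\|\tilde\zeta\|_{F_0,x}\le C$.

Let $q=\zeta-\tilde\zeta$. Then $\Lambda_iq=0$ for $x^i\in F_{j+1}$, and $|\Lambda_iq-\theta_i|\le C_4$ for all active nodes. If $|\theta_i|\ge\max\{H,C_4\}$, then (b) gives $g_i\Lambda_iq\ge|\Lambda_iq|/H$. Otherwise, both $g_i$ and $\Lambda_iq$ are bounded. In either case,
$$g_i\Lambda_iq\ge|\Lambda_iq|/H-C.$$
Multiply by $m_i(x)$ and sum over the active nodes outside $F_{j+1}$. By (a) and (2.11),
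$$\sum_im_i(x)|\Lambda_iq|\le Cw_j.$$
Now (2.12) gives $w_j\|q\|_{F_j,x}\le Cw_j$, and hence $\|\zeta\|_{F_j,x}\le C$. There are at most $d+1$ steps. □

We can now prove the main result. The passage from a polynomial inequality to positive weights by duality is familiar from scattered-data quadrature [12].

**Theorem 2.8** (basis functions of arbitrary order). *Let $D$ be a Lipschitz polyhedron as in Section 1.1, with offsets satisfying Assumption 2.2, and let $k\ge1$. There are $M_0,R_0$ such that, for any $M\ge M_0$, $R\ge R_0$ and $K\ge1$, there are $h_0,C>0$ with the following property. If $h\le h_0$, $\sigma=Mh$, and the nodes and priors satisfy Assumptions 2.1 and 2.3, then:*

(a) *For every $x\in D$, problem (1.5) has a finite minimum and a unique solution. This solution has the form (1.6), and*
$$C^{-1}m_i(x)\le p_i(x)\le Cm_i(x).$$

(b) *The $p_i$ satisfy (1.2) and (1.4). Each $p_i$ vanishes outside $B(x^i,KRMh)$ and on every face that does not contain $x^i$.*

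(c) *The $p_i$ are continuous on $D$ and locally Lipschitz in $\operatorname{int}D$, with*
$$\sum_i|\nabla p_i|\le C/h\quad\text{almost everywhere in }D.$$
*If the priors are $C^r$ in $\operatorname{int}D$, where $1\le r\le\infty$, then so are the $p_i$.*

*Proof. Feasibility.* Fix $x$, and consider the compact convex set of functionals on $\Pi_k$,
$$\mathcal C=\Big\{\sum_i\beta_im_i(x)\Lambda_i\ \Big|\ \underline\beta\le\beta_i\le\overline\beta\Big\}.$$
The smallest value that these functionals take at $q$ is
$$\underline\beta\sum_im_i(x)(\Lambda_iq)^+-\overline\beta\sum_im_i(x)(\Lambda_iq)^-.$$
By (2.10) and (2.12), this is at most $q(x)$ if the constant $\underline\beta>0$ is small and the constant $\overline\beta$ is large. By the separation theorem, evaluation at $x$ belongs to $\mathcal C$. Thus $(\beta_im_i(x))_i\in\kappa(x)$ for some $\beta_i\in[\underline\beta,\overline\beta]$.

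The criterion in (1.5) is continuous and strictly convex on the compact set of feasible vectors supported on the active nodes. It therefore has a unique minimizer. The feasible vector just found is positive at all active nodes, and $p\ln p$ has slope $-\infty$ at zero. Hence the minimizer is also positive at these nodes. The Lagrange condition gives (1.6), where an additive constant is absorbed in $\lambda$ because $\Lambda_i1=1$.

*Comparison with the prior.* The numbers $g_i=e^{\Lambda_i\lambda}-\beta_i$ satisfy the hypotheses of Lemma 2.7 with $\zeta=\lambda$ and with $H$ depending only on $\underline\beta,\overline\beta$. So $\|\lambda\|_{F_0,x}\le C$, and $|\Lambda_i\lambda|\le C$ at the active nodes. This proves (a). Part (b) follows from (a), the constraints and Assumption 2.3.

*Continuity.* Replacing $\lambda$ by $\lambda\circ\pi_0$ does not change (1.6). For fixed $h$, the multipliers chosen in this way form a bounded subset of $\Pi_k$ as $x$ ranges over $D$.

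Let $z^\nu\to x$ in $D$. Every subsequence has a further subsequence along which the multipliers converge, say to $\bar\lambda$. Along it, $p_i(z^\nu)\to m_i(x)\exp(\Lambda_i\bar\lambda)$. This limit belongs to $\kappa(x)$ and satisfies the Lagrange condition at $x$. By convexity, it equals $p(x)$.

*Gradients.* Let $x\in\operatorname{int}D$, so that $F_0=D$. The multiplier solves
$$\sum_im_i(x)e^{\Lambda_i\lambda}\Lambda_iq=q(x)\qquad\forall q\in\Pi_k.\tag{2.14}$$
The Jacobian of this system in $\lambda$ is $\sum_im_ie^{\Lambda_i\lambda}\Lambda_i\otimes\Lambda_i$, which is positive definite by (2.12). So $\lambda$ is unique, and by the implicit function theorem it is locally a smooth function of $(x,m(x))$. This gives the local Lipschitz and $C^r$ assertions.

Let $x$ be a point at which all the priors are differentiable, and let a prime denote the derivative with respect to $x$ in a unit direction $v$. An inactive node has $m_i'=0$, since $m_i$ has a minimum at $x$. By Assumption 2.3, $\sum_i|m_i'|\le C/\sigma$. We have
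$$p_i'=m_i'e^{\Lambda_i\lambda}+p_i\Lambda_i\lambda',$$
so it remains to bound $\sum_ip_i|\Lambda_i\lambda'|$.

Put $\epsilon_i=\operatorname{sign}\Lambda_i\lambda'$, and let $\zeta\in\Pi_k$ solve the normal equations
$$\sum_ip_i(\Lambda_i\zeta-\epsilon_i)\Lambda_iq=0\qquad\forall q\in\Pi_k.$$
By (a), Lemma 2.7 applies with $g_i=(p_i/m_i)(\Lambda_i\zeta-\epsilon_i)$. Hence $\|\zeta\|_{D,x}\le C$. Use the normal equations with $q=\lambda'$, and then the derivative of (2.14) with the fixed polynomial $q=\zeta$. This yields
$$\sum_ip_i|\Lambda_i\lambda'|=\sum_ip_i\,\Lambda_i\lambda'\,\Lambda_i\zeta=v\cdot\nabla\zeta(x)-\sum_im_i'e^{\Lambda_i\lambda}\Lambda_i\zeta\le\frac C\sigma.\qquad\square$$

The exponents in (1.6) thus stay bounded at the active nodes, all the way to the boundary. With Gaussian priors and $k=1$, the multiplier diverges there [4, Example 1].

**Corollary 2.9** (optimal convergence up to the boundary). *In the setting of Theorem 2.8, let $\ell\in\{1,\dots,k+1\}$ and $1\le s\le\infty$. For every $u\in W^{\ell,s}(D)$, there are coefficients in (1.1) such that*
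$$\|u-u^h\|_{L^s(D)}+h\|\nabla(u-u^h)\|_{L^s(D)}\le Ch^\ell\|u\|_{W^{\ell,s}(D)}.\tag{2.15}$$
*If the trace of $u$ vanishes on a union $\Sigma_0$ of $(d-1)$-dimensional faces, one can take $u_i=0$ for all $x^i\in\Sigma_0$, and then $u^h=0$ on $\Sigma_0$.*

*Proof.* Extend $u$ boundedly to $W^{\ell,s}(\mathbb R^d)$ [17, Chapter VI]. For each ball $B$ with radius comparable to $\sigma$, the Bramble–Hilbert lemma [5, Chapter 4] gives $q_B\in\Pi_{\ell-1}$ with
$$\|u-q_B\|_{L^s(B)}+\sigma\|\nabla(u-q_B)\|_{L^s(B)}\le C\sigma^\ell|u|_{W^{\ell,s}(B)}.\tag{2.16}$$
Let $q_i$ be this polynomial for $B(x^i,\sigma)$, and set $u_i=\Lambda_iq_i$.

Fix a grid cube $Q$ that meets $D$. Let $B\supset Q$ be a concentric ball of radius $C\sigma$ that contains $B(x^i,\sigma)$ for every node active somewhere in $Q\cap D$. Put $\eta=\sigma^{\ell-d/s}|u|_{W^{\ell,s}(B)}$. For these nodes, norm equivalence and (2.16) give
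$$|u_i-\Lambda_iq_B|\le C\sigma^{-d/s}\|q_i-q_B\|_{L^s(B(x^i,\sigma))}\le C\eta.\tag{2.17}$$
By (1.4), $u^h-q_B=\sum_ip_i(u_i-\Lambda_iq_B)$. Theorem 2.8 then shows that
$$|u^h-q_B|+h|\nabla(u^h-q_B)|\le C\eta$$
almost everywhere on $Q\cap D$. Combine this with (2.16) and sum over $Q$, or take the maximum if $s=\infty$. The balls $B$ have bounded overlap, so (2.15) follows.

Suppose that $x^i$ lies in a $(d-1)$-dimensional face $F\subset\Sigma_0$. The set $F\cap B(x^i,\sigma/2)$ contains a relative ball of radius $c\sigma$, and $u$ vanishes on it. By the scaled trace inequality and (2.16),
$$|\Lambda_iq_i|\le C\|q_i\|_{F,x^i}\le C\sigma^{-(d-1)/s}\|q_i-u\|_{L^s(F\cap B(x^i,\sigma/2))}\le C\eta.$$
So the bound $|u_i-\Lambda_iq_B|\le C\eta$ survives when $u_i$ is replaced by zero. The functions of the remaining nodes vanish on $\Sigma_0$, by Theorem 2.8(b). □

Consider a variational problem whose bilinear form is continuous and coercive on $\{v\in H^1(D)\mid v=0\text{ on }\Sigma_0\}$. The span of $\{p_i\mid x^i\notin\Sigma_0\}$ is a conforming trial space. By Céa's lemma [5], the Galerkin solution, computed with exact integration, has $H^1$ error $O(h^k)$ whenever the exact solution is in $H^{k+1}(D)$.

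## 3. Curved boundaries.

Now let $D\subset\mathbb R^d$, $d\ge2$, be the closure of a bounded domain with real-analytic boundary $\Sigma$. The faces are $D$ and the components $F$ of $\Sigma$, for which $F^\circ=F$. Formula (2.1) and Assumptions 2.1 and 2.3 keep their meaning. In place of (1.3), take
$$\Lambda_yq=\begin{cases}(q-\sigma^2\Delta q)(y),&y\in\operatorname{int}D,\\(q-\sigma^2\Delta_\Sigma q)(y),&y\in\Sigma,\end{cases}\tag{3.1}$$
where $\Delta_\Sigma$ is the Laplace–Beltrami operator.

Linear precision now holds with the control points $\Lambda_i(\mathrm{id})$ in place of the nodes. On the unit disk, a boundary node $x^i$ has control point $(1+\sigma^2)x^i$. Some displacement is unavoidable, since a disk is not contained in the convex hull of finitely many of its points.

Lemma 2.7 needs a space that is closed under composition with the projection onto a face, so we enlarge $\Pi_k$ near $\Sigma$. Choose $\delta>0$ such that $\{y\mid\operatorname{dist}(y,\Sigma)<4\delta\}$ is a tubular neighborhood, with analytic nearest-point projection $\pi$. On the part of it that surrounds a component $F$, let
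$$W=\Pi_k+\{q\circ\pi\mid q\in\Pi_k\}.$$
This is a finite-dimensional space of analytic functions on a connected set, and $q\in W$ implies $q\circ\pi\in W$.

For $x\in D$ with $\operatorname{dist}(x,\Sigma)<3\delta$, let $p^{\rm bd}(x)$ solve (1.5) with $W$ in place of $\Pi_k$. For $\operatorname{dist}(x,\Sigma)>\delta/2$, let $p^{\rm in}(x)$ solve (1.5) with $\Pi_k$. Fix a smooth $\chi:D\to[0,1]$ that equals $1$ within distance $\delta$ of $\Sigma$ and $0$ beyond distance $2\delta$. Set
$$p=\chi\,p^{\rm bd}+(1-\chi)\,p^{\rm in}.\tag{3.2}$$

We use two kinds of charts. A *Cartesian chart* is $\Phi(\xi)=z+\xi$, where $\operatorname{dist}(z,F)\le3\delta$. A *boundary chart* at $z\in F$ is
$$\Phi(\xi',\xi_d)=\varphi_z(\xi')+\xi_d\,\mathbf n(\varphi_z(\xi')),$$
where $\varphi_z$ parametrizes $F$ as a graph over orthonormal coordinates in its tangent plane at $z$, and $\mathbf n$ is the inward unit normal. In both cases $\nabla\Phi(0)$ is orthogonal. Near the center, the derivatives of each order of $\Phi$ and of its inverse are bounded uniformly in $z$.

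**Lemma 3.1** (uniform approximation by polynomials). *There is an integer $k'\ge2$ with the following property. For $q\in W$ and any such chart, let $\hat q(\xi)=q(\Phi(\sigma\xi))$, and let $T$ be the Taylor polynomial of $\hat q$ of degree $k'$ at $0$. For each $L\ge1$ and small $\sigma$,*
$$\|\hat q-T\|_{C^2(B(0,L))}\le C_L\,\sigma\|T\|,$$
*where $\|\cdot\|$ is a fixed norm on polynomials. In a boundary chart, the same estimate holds with both $\hat q$ and $T$ replaced by their restrictions to $\{\xi_d=0\}$.*

*Proof.* Fix a norm $|\cdot|_W$. A non-zero element of $W$ cannot vanish to infinite order at a point. Since $\dim W<\infty$, at each $z$ the jet of some finite order is injective on $W$. Injectivity persists near $z$. By compactness, there is one order $k'$ such that the $k'$-jet of $q$ at any admissible center has norm at least $c|q|_W$.

Hence $\|T\|\ge c\sigma^{k'}|q|_W$. By Taylor's theorem, the $C^2$ norm of the remainder is at most $C_L\sigma^{k'+1}|q|_W$. This proves the first assertion. For the second, apply the same argument to the space $W|_F$ on the compact connected analytic manifold $F$, and increase $k'$ if necessary. □

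**Theorem 3.2** (analytic domains). *Let $D$ have real-analytic boundary, let $k\ge1$, and use the functionals (3.1). There are $M_0,R_0$ such that, for any $M\ge M_0$, $R\ge R_0$ and $K\ge1$, there are $h_0,C>0$ with the following property. If $h\le h_0$, $\sigma=Mh$, and Assumptions 2.1 and 2.3 hold, then (3.2) is well defined on $D$. The functions $p_i$ satisfy (1.4) exactly, and $C^{-1}m_i\le p_i\le Cm_i$. In particular, they form a non-negative partition of unity, and the functions of interior nodes vanish on $\Sigma$. The conclusions of Theorem 2.8(c) and Corollary 2.9 also hold.*

*Proof.* The proof of Proposition 2.5 applies to the half-space $\{\xi_d\ge0\}$, with its two faces and $A_F=P_F$. Assumption 2.2 is immediate there, translation invariance replaces the finite covering, and the induction starts on the boundary hyperplane, where $t=1$ and $\alpha=0$. By scaling, (2.8) holds on the half-space with $\sigma=1$. We use it for degree $k'$, and denote its radius by $R_*$.

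Let $x\in D$ be within $3\delta$ of the component $F$, and put $\tau=\operatorname{dist}(x,F)/\sigma$. The flag of $x$ is $(F)$ if $\tau=0$. It is $(D,F)$, with weights $(\tau,1)$, if $0<\tau<1$, and it is $(D)$ otherwise. Define $\|q\|_{D,x}$ and $\|q\|_{F,x}$ as the maxima of $|q|$ over $B(x,2\sigma)$ and $F\cap B(x,2\sigma)$, and define $N_x$ as before.

If $\tau>R_*+1$, use the Cartesian chart at $x$. Otherwise, use the boundary chart at $\pi(x)$, in which $x$ has scaled coordinates $\xi_x=(0,\tau)$. By Lemma 3.1, $\|q\|_{D,x}$ is comparable to $\|T\|$. When $\tau<1$, $\|q\|_{F,x}$ is comparable to $\|T|_{\xi_d=0}\|$. The same lemma transfers to $W$ the local norm equivalences for values and derivatives of order at most two.

In the scaled chart, the operators (3.1) differ from the flat operators $I-\Delta$ and $I-\Delta_{\xi'}$ by operators with coefficients $O(\sigma)$. On $F$, this difference is tangential. Thus $\Lambda_yq$ differs from the corresponding flat expression for $T$ by $O(\sigma)\|T\|$ at interior points, and by $O(\sigma)\|T|_{\xi_d=0}\|$ at boundary points. Since $\hat q-T$ vanishes at the origin, we also have
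$$|q(x)-T(\xi_x)|\le C\sigma\min\{1,\tau\}\|T\|$$
in a boundary chart. In a Cartesian chart, $q(x)=T(0)$.

When the half-space inequality is applied to $T$, each of these errors, with its weight $\omega$, is therefore at most $C\sigma N_x(q)$. For small $\sigma$ they are absorbed. This proves (2.8) for all $q\in W$, with radius $2R_*$.

The proof of Corollary 2.6 now applies to $W$, with $M^{-1}+\sigma$ in place of $M^{-1}$ in (2.13). The proofs of Lemma 2.7 and Theorem 2.8 use only that corollary, the norm equivalences, and the projection onto a boundary face of the flag. For the projection we take $\pi$. Indeed, $q\circ\pi$ belongs to $W$, agrees with $q$ on $F$, and satisfies $\|q\circ\pi\|_{D,x}\le C\|q\|_{F,x}$ when $\tau<1$.

Hence $p^{\rm bd}$ exists, is comparable to $m$, and satisfies Theorem 2.8(c) where it is defined. The same holds for $p^{\rm in}$, for which only the flat interior inequality is needed. Both satisfy (1.4) with the same functionals $\Lambda_i$, and $\chi$ does not depend on $h$. So (3.2) inherits all of these properties. Finally, the proof of Corollary 2.9 applies, with the norm equivalence on $F$ supplied by Lemma 3.1. □

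## 4. Examples and limitations.

**Three nodes.** Take $D=[0,1]$ with nodes $0,\frac12,1$, as in the closed-form example of [20]. Let $A_D=1$ and $k=2$. The constraints alone give
$$p_2(x)=\frac{4x(1-x)}{1+8\sigma^2},\qquad p_1(x)=1-x-\tfrac12p_2(x),\qquad p_3(x)=x-\tfrac12p_2(x).$$
For $\sigma=0$, this is the quadratic Lagrange basis. The functions are non-negative exactly when $\sigma^2\ge1/8$, and at $\sigma^2=1/8$ they are the Bernstein polynomials. Similarly, the centered quadratic and cubic B-splines on the integers satisfy (1.4) with $\sigma^2=1/8$ and $\sigma^2=1/6$, respectively.

**The size of the offsets.** Let $D$ be a polyhedron and $k\ge2$. Testing (1.4) with $q(y)=|y-x|^2$ gives
$$\sum_ip_i|x^i-x|^2=2\sigma^2\sum_ip_i\operatorname{tr}A_{F(x^i)}(x^i).$$
Feasibility at $x$ therefore requires a node within $C\sigma$ of $x$. So $\sigma$ cannot be of smaller order than the fill distance of the nodes in $D$.

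**Isotropic offsets fail at sharp corners.** Let
$$D=\{y\in\mathbb R^2\mid|y_2|\le by_1,\ y_1\le1\},\qquad0<b<1/\sqrt3,$$
and take $A_F=P_F$ on every face. For $k\ge3$, *every* finite node set and *every* $\sigma$, the set $\kappa(x)$ is empty at some $x\in D$. To see this, let
$$q_\epsilon(y)=(y_1-\epsilon)(b^2y_1^2-y_2^2).$$
At nodes on the two closed sides through the origin, $\Lambda_iq_\epsilon=0$. At interior nodes, $\Lambda_iq_0>0$, because $q_0>0$ and $\Delta q_0=(6b^2-2)y_1<0$. At nodes inside the third side, $\Lambda_iq_0=q_0(x^i)+2\sigma^2>0$.

For small $\epsilon>0$, all the $\Lambda_iq_\epsilon$ are thus non-negative, while $q_\epsilon(\epsilon/2,0)<0$. Hence (1.4) has no non-negative solution at $(\epsilon/2,0)$. This shows that Assumption 2.2 cannot simply be dropped. With the offsets (2.2), Theorem 2.8 applies to the same triangle for every $k$.

**Regularity at reentrant corners.** Let $z$ be a reentrant vertex of a polygon. For $x^i\ne z$, the function $p_i$ is non-negative and vanishes at $z$. If it is differentiable there, its gradient is zero. This cannot happen for all such $i$, since $\sum_ip_i(x)(x^i-z)=x-z$. Theorem 2.8(c) therefore cannot be improved, in general, to $C^1$ regularity on the closed domain.

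The proofs give no numerical values for $M_0$ and $R_0$, and no bound on their growth with $k$. For given parameters, feasibility at a quadrature point can be checked by a linear program. We have used the term "basis functions" in its customary meshfree sense. Linear independence and conditioning are not addressed here, and the approximation and Galerkin estimates do not depend on them.

## REFERENCES

[1] M. Arroyo and M. Ortiz, *Local maximum-entropy approximation schemes: a seamless bridge between finite elements and meshfree methods*, Internat. J. Numer. Methods Engrg., 65 (2006), pp. 2167–2202.

[2] I. Babuška and J. M. Melenk, *The partition of unity method*, Internat. J. Numer. Methods Engrg., 40 (1997), pp. 727–758.

[3] A. Bompadre, L. E. Perotti, C. J. Cyron, and M. Ortiz, *Convergent meshfree approximation schemes of arbitrary order and smoothness*, Comput. Methods Appl. Mech. Engrg., 221–222 (2012), pp. 83–103.

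[4] A. Bompadre, B. Schmidt, and M. Ortiz, *Convergence analysis of meshfree approximation schemes*, SIAM J. Numer. Anal., 50 (2012), pp. 1344–1366; numbering as in arXiv:1107.6038.

[5] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[6] C. J. Cyron, M. Arroyo, and M. Ortiz, *Smooth, second order, non-negative meshfree approximants selected by maximum entropy*, Internat. J. Numer. Methods Engrg., 79 (2009), pp. 1605–1632.

[7] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[8] D. González, E. Cueto, and M. Doblaré, *A higher order method based on local maximum entropy approximation*, Internat. J. Numer. Methods Engrg., 83 (2010), pp. 741–764.

[9] F. Greco and M. Arroyo, *High-order maximum-entropy collocation methods*, Comput. Methods Appl. Mech. Engrg., 367 (2020), 113115.

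[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[11] K. Hormann and N. Sukumar, *Maximum entropy coordinates for arbitrary polytopes*, Computer Graphics Forum, 27 (2008), pp. 1513–1520.

[12] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward, *Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature*, Math. Comp., 70 (2001), pp. 1113–1130.

[13] D. Millán, N. Sukumar, and M. Arroyo, *Cell-based maximum-entropy approximants*, Comput. Methods Appl. Mech. Engrg., 284 (2015), pp. 712–731.

[14] M. Neamtu, *Delaunay configurations and multivariate splines: a generalization of a result of B. N. Delaunay*, Trans. Amer. Math. Soc., 359 (2007), pp. 2993–3004.

[15] A. Rosolen, D. Millán, and M. Arroyo, *Second-order convex maximum entropy approximants with applications to high-order PDE*, Internat. J. Numer. Methods Engrg., 94 (2013), pp. 150–182.

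[16] J. Serrin, *A symmetry problem in potential theory*, Arch. Rational Mech. Anal., 43 (1971), pp. 304–318.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

[18] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[19] N. Sukumar, *Construction of polygonal interpolants: a maximum entropy approach*, Internat. J. Numer. Methods Engrg., 61 (2004), pp. 2159–2181.

[20] N. Sukumar and R. J-B Wets, *Deriving the continuity of maximum-entropy basis functions via variational analysis*, SIAM J. Optim., 18 (2007), pp. 914–925.
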